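\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An arithmetic law for the fixed-point iteration of the Dirichlet perturbation model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An arithmetic law for the fixed-point iteration}
\institute{}
\maketitle

\begin{abstract}
The Dirichlet perturbation with noise level $\sigma$ is a $\lambda$-exponential family on the $d$-dimensional simplex. Tian, Wong, Yang and Zhang gave a monotone fixed-point iteration for its maximum likelihood estimate. We determine the speed of this iteration, with high probability under the model, when $\sigma$ is fixed, $d\to\infty$ and the sample size $n$ is of order $d$. The speed depends on the rational approximations of $n/(d+1)$. If this ratio is a fixed fraction $r/s$ in lowest terms, halving the error takes $d^{\sigma/(2r)+o(1)}$ steps from the worst initial value at unit Hilbert distance from the estimate. If $n=\lfloor\gamma_0(d+1)\rfloor$, where $\gamma_0$ is irrational and not a Liouville number, a power of $\log d$ steps suffices. The same holds for all but a vanishing fraction of the sample sizes of order $d$. These results follow from one two-sided estimate that covers all such sample sizes.
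\end{abstract}

\section{Introduction}\label{sec:intro}
Fix $d\ge1$, put $m=d+1$, and write $\Delta^d$ for the set of probability vectors $p=(p^1,\dots,p^m)$ with positive entries. For $p,q\in\Delta^d$, let $p\oplus q$ and $p\ominus q$ be the probability vectors proportional to $(p^jq^j)_j$ and $(p^j/q^j)_j$.

\begin{definition}[Dirichlet perturbation]
Given $\sigma>0$, the Dirichlet perturbation model consists of the laws of $p\oplus D$, $p\in\Delta^d$, where $D$ is a Dirichlet vector whose $m$ parameters all equal $\alpha:=1/(\sigma m)$.
\end{definition}

This model is a $\lambda$-exponential family with $\lambda=-\sigma$ \cite[Proposition III.20]{WZ22}. Tian, Wong, Yang and Zhang \cite{TWYZ25} introduced a fixed-point iteration for the maximum likelihood estimate (MLE) in such families; see \cite{GCE24} for another approach. Under regularity conditions they proved that it increases the likelihood when $\lambda<0$. For a sample $q_1,\dots,q_n$ from the Dirichlet perturbation it reads
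\begin{equation}\label{eqn:iteration}
p(k+1)=p(k)\oplus\Big(\frac1n\sum_{i=1}^n\big(q_i\ominus p(k)\big)\Big).
\end{equation}
They observe fast convergence for $d=2$ and remark that the method also works for much larger $d$ and $n$. We ask how far their monotonicity theorem can be strengthened to a rate of convergence.

When $n$ is of order $d$, the answer is governed by the number
\begin{equation}\label{eqn:kappa}
\kappa:=\min_{1\le r\le n,\ 1\le s\le m}\Big\{|r-\gamma s|+m^{-\sigma/(2r)}\Big\},\qquad \gamma:=\frac nm,
\end{equation}
where $r$ and $s$ are integers. We show that the relaxation time of \eqref{eqn:iteration} is $1/\kappa$ up to subpolynomial factors. For $\sigma=2$ it is $d^{1+o(1)}$ if $n=m$, it is $d^{1/2+o(1)}$ if $n=2m$, and it is $d^{1/3+o(1)}$ if $n=3m/2$. It is at most a power of $\log d$ if $n=\lfloor\sqrt2\,m\rfloor$. Thus no dimension-free rate holds, even for typical data from the model, and adding observations can slow the iteration by a power of $d$.

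The two terms in \eqref{eqn:kappa} have the following meaning. At the MLE $\hat p$, each residual $q_i\ominus\hat p$ distributes mass $1$ among the components, and each component receives total mass $\gamma$. The iteration is slow when a group of $r$ observations and $s$ components exchanges little mass with the rest. Conservation of mass forces an exchange of at least $|r-\gamma s|$. If this obstruction vanishes, the most isolated such group in a random sample exchanges about $m^{-\sigma/(2r)}$.

The iteration \eqref{eqn:iteration} is Sinkhorn's matrix scaling algorithm \cite{S67} applied to a matrix of gamma variables. The link between scaling and gamma likelihoods appears in \cite{M12}. Much is known about this algorithm: the asymptotic rate as a squared singular value \cite{K08}, global rates in terms of spectral quantities \cite{H26,QGGU23}, deterministic bounds involving the least nonzero difference between partial sums of the two margins \cite{W26}, and logarithmic iteration counts for dense matrices together with worst-case lower bounds \cite{H25}. Scalings of random matrices are compared with the scaling of their mean in \cite{DLP26,L20}. Here a typical row has most of its mass in a bounded number of entries, and the mean matrix does not predict the spectral gap. To our knowledge, the dependence of this gap on the arithmetic of $n/m$ is new.

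The main difficulty is that the scaling factors depend on the whole sample. We delete a candidate bottleneck and compare with the scaling of what remains, in the spirit of the cavity method for random assignment \cite{A01,MP86}. The picture of an expander decorated with small traps is familiar from random walks on sparse random graphs \cite{BKW14}.

Section~\ref{sec:rate} relates the iteration to a spectral gap and states Theorem~\ref{thm:main}. Section~\ref{sec:potentials} bounds the scaling factors. In Section~\ref{sec:traps} we find a bottleneck of the predicted size, and in Section~\ref{sec:expansion} we rule out substantially narrower ones.

\section{Rate of the fixed-point iteration}\label{sec:rate}
All asymptotic statements refer to the following regime.

\begin{assumption}\label{ass:main}
The constants $\sigma>0$ and $A\ge1$ are fixed, $m\to\infty$, and $1/A\le\gamma\le A$. The data are i.i.d.\ from the model, with a true parameter $p\in\Delta^d$ that may depend on $m$.
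\end{assumption}

Put $\beta=1/\sigma$, $L=\log m$ and $t=\log\log m$. Constants $C,C_0,C_1,\dots$ depend only on $\sigma$ and $A$, and $C$ may change from line to line. We take $m$ large whenever needed, and ``w.h.p.'' means with probability tending to $1$. Errors are measured in the Hilbert metric
\[
\dist(p,p')=\osc\big(\log(p^j/p'^j)\big)_j,\qquad \osc x=\max_jx_j-\min_jx_j.
\]

We may write $q_i^j\propto p^jG_{ij}$, where the $G_{ij}$ are independent gamma variables with shape $\alpha$ and scale $1$. Regard the $n$ rows and $m$ columns as the two sides of a complete bipartite graph with vertex set $V$. The letter $i$ denotes a row and $j$ a column. The edge $ij$ has \emph{cost} $c_{ij}=-\log G_{ij}$.

Let $W\subset V$ have $n_W\ge1$ rows and $m_W\ge1$ columns. By Sinkhorn's theorem \cite{S67} there is a \emph{potential} $g^W:W\to\R$, unique up to an additive constant, such that
\[
P^W_{ij}:=G_{ij}\exp(g^W_j-g^W_i),\qquad i,j\in W,
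\]
has row sums $1$ and column sums $n_W/m_W$. Equivalently, $g^W$ minimizes the convex function
\begin{equation}\label{eqn:Psi}
\Psi_W(g)=\sum_{i,j\in W}G_{ij}e^{g_j-g_i}+\sum_{i\in W}g_i-\frac{n_W}{m_W}\sum_{j\in W}g_j.
\end{equation}
Write $h=g^V$ and $P=P^V$, and define $\hat p^j\propto p^je^{-h_j}$. The rows of $P$ are the vectors $q_i\ominus\hat p$.

Represent a parameter $p'$ by $x_j=\log(\hat p^j/p'^j)$, modulo constants. Its density with respect to the $\oplus$-invariant measure is proportional to $\prod_j((q\ominus p')^j)^\alpha$. Hence its log likelihood is a constant minus $\beta\Phi(x)$, where
\[
\Phi(x)=\sum_iy_i(x)-\gamma\sum_jx_j,\qquad y_i(x)=\log\sum_jP_{ij}e^{x_j}.
\]
By Jensen's inequality $\Phi\ge0$, with equality only for constant $x$. So $\hat p$ is the unique MLE. The iteration \eqref{eqn:iteration} becomes $x(k+1)=T(x(k))$, where
\begin{equation}\label{eqn:T}
T(x)_j=-\log\Big(\frac1\gamma\sum_iP_{ij}e^{-y_i(x)}\Big).
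\end{equation}
The map $T$ preserves the coordinatewise order, commutes with adding constants and fixes $0$. Therefore $\osc x(k)=\dist(p(k),\hat p)$ is nonincreasing.

The Jacobian of $T$ at $0$ is the positive semidefinite stochastic matrix $J=P^\top P/\gamma$. Let $\rho\in[0,1)$ be its second largest eigenvalue. We call $1/(1-\rho)$ the \emph{relaxation time}. Note that
\begin{equation}\label{eqn:Dirichlet.form}
\gamma\,x^\top(I-J)x=\min_{y\in\R^n}\sum_{i,j}P_{ij}(x_j-y_i)^2.
\end{equation}

The next two propositions show that $\rho$ governs the iteration. They are variants of known facts about Sinkhorn's algorithm (compare \cite{CDV24,H26,K08}), and we prove them in the form that we need.

\begin{proposition}[Global convergence]\label{prop:global}
If $\dist(p(0),\hat p)\le R$, then
\[
\dist(p(k),\hat p)^2\le\frac{2mR(2+R)}{1-\rho}\exp\Big(-\frac{k(1-\rho)}{4(2+R)}\Big).
\]
\end{proposition}
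\begin{proof}
Let $\osc x\le R$ and $\sum_jx_j=0$. Apply $e^u-1-u\ge u^2/(2+|u|)$ to $u=x_j-y_i(x)$ and sum with weights $P_{ij}$. By \eqref{eqn:Dirichlet.form},
\begin{equation}\label{eqn:growth}
\Phi(x)\ge\gamma(1-\rho)\|x\|_2^2/(2+R).
\end{equation}
Put $b_j=e^{x_j-T(x)_j}$, so that $\sum_jb_j=m$ and $\partial_j\Phi(x)=\gamma(b_j-1)$. We have $\sum_ie^{y_i(T(x))-y_i(x)}=n$, and so $\sum_iy_i(T(x))\le\sum_iy_i(x)$. It follows that
\[
\Phi(x)-\Phi(T(x))\ge\gamma\sum_j(b_j-1-\log b_j).
\]
For $b>0$ and $|u|\le1/2$,
\[
(b-1)u-(b-1-\log b)\le-u-\log(1-u)\le u^2.
\]
Take $u=\zeta x_j$ with $\zeta=(1-\rho)/(2(2+R))$. Convexity of $\Phi$ and \eqref{eqn:growth} give
\[
\zeta\Phi(x)\le\gamma\zeta\sum_j(b_j-1)x_j\le\Phi(x)-\Phi(T(x))+\tfrac12\zeta\Phi(x).
\]
Thus $\Phi(x(k))\le(1-\zeta/2)^k\,nR$. Conclude by \eqref{eqn:growth} and $(\osc x)^2\le2\|x\|_2^2$. \qed
\end{proof}

\begin{proposition}[Asymptotic rate]\label{prop:local}
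Let $n,m\ge2$. If $p(0)$ is deterministic, or is the sample mean, then almost surely $\limsup_k\dist(p(k),\hat p)^{1/k}=\rho$.
\end{proposition}
\begin{proof}
The sample mean is the first iterate from the barycenter, so we may assume that $p(0)$ is deterministic. Almost surely $P$ has full rank, and then $\rho>0$. We work in $\R^m$ modulo constants, with the Euclidean norm. Proposition~\ref{prop:global} and linearization give the upper bound. We claim that $F=\{x:\limsup_k\|T^k(x)\|^{1/k}<\rho\}$ is Lebesgue null.

Let $\Pi$ project onto the $\rho$-eigenspace of $J$, and let $\rho'\in[0,\rho)$ bound the other eigenvalues. Take a ball around $0$ on which $\|DT-J\|\le\eta<\min\{1-\rho,(\rho-\rho')/4\}$. This ball is invariant. If the difference $v$ of two of its points satisfies $\|\Pi v\|\ge\|v-\Pi v\|$, then so does the difference $v'$ of their images, and $\|\Pi v'\|\ge(\rho-2\eta)\|\Pi v\|$. Along two orbits we may let $\eta\to0$. So, inside the ball, $F$ meets each line parallel to a $\rho$-eigenvector at most once, and is null.

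If $n\ge m$, then $DT$ is a product of $P^\top$, $P$ and positive diagonal matrices, and is invertible. So preimages of null sets are null. Every orbit enters the ball, and the claim follows. If $n<m$, apply the same argument to the iteration in the variable $y$, whose Jacobian at $0$ is $PP^\top/\gamma$, and pull back by the submersion $x\mapsto y(x)$.

Replacing every $q_i$ by $a\oplus q_i$ leaves $P$ unchanged and translates $x(0)$ by $\log a$. By Fubini's theorem, $\PP(x(0)\in F)=0$ for almost every true parameter. The laws of the sample under different parameters are equivalent, so this holds for every true parameter. \qed
\end{proof}

For $U\subset V$, let $\cut(U)$ be the sum of $P_{ij}$ over the edges with exactly one end in $U$. If $U$ has $r$ rows and $s$ columns, the margins of $P$ give
\begin{equation}\label{eqn:balance}
|r-\gamma s|\le\cut(U).
\end{equation}

\begin{proposition}[Small cuts are slow]\label{prop:cut}
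Suppose $1/A\le\gamma\le A$ and $U$ has $s$ columns, where $1\le s\le m/2$. Then $1-\rho\le C\cut(U)$. If $x(0)$ is the indicator of these columns, then $\osc x(k)\ge1-Ck\cut(U)$.
\end{proposition}
\begin{proof}
Put $\chi=\cut(U)$. Using the indicator of $U$ for $x$ and $y$ in \eqref{eqn:Dirichlet.form} gives $\gamma(1-\rho)s(1-s/m)\le\chi$.

For the second claim we may assume $\chi\le1/(2A)$. All iterates lie in $[0,1]^m$. For such an $x$, let $a=\min_{j\in U}x_j$ and $b=\max_{j\notin U}x_j$. Then $e^{y_i}\ge(1-\chi)e^a$ for $i\in U$, and $1\le e^{y_i}\le e^b+e\chi$ for $i\notin U$. By \eqref{eqn:T},
\[
e^{-T(x)_j}\le\frac{e^{-a}}{1-\chi}+\frac\chi\gamma\quad(j\in U),\qquad
e^{-T(x)_j}\ge\frac{1-\chi/\gamma}{e^b+e\chi}\quad(j\notin U).
\]
So one step decreases $a-b$ by at most $C\chi$. \qed
\end{proof}

Our main result compares $1-\rho$ with the deterministic number $\kappa$ of \eqref{eqn:kappa}. Note that $m^{-\sigma/2}\le\kappa\le1$.

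\begin{theorem}[Arithmetic law]\label{thm:main}
Under Assumption~\ref{ass:main}, there is $C=C(\sigma,A)$ such that for each fixed $\epsilon\in(0,1]$ the following hold w.h.p.
\begin{enumerate}
\item[(i)] $\kappa^{1+\epsilon}(\log m)^{-C}\le1-\rho\le\kappa\,e^{C(\log\log m)^2}$.
\item[(ii)] For all $\delta\in(0,1)$ and all $p(0)$ with $\dist(p(0),p)\le(\log m)^3$ or $\dist(p(0),\hat p)\le(\log m)^3$,
\[
\dist(p(k),\hat p)\le\delta\quad\text{whenever}\quad k\ge\kappa^{-1-\epsilon}(\log m)^C\log(2/\delta).
\]
\item[(iii)] There is $p(0)$ with $\dist(p(0),\hat p)=1$ such that
\[
\dist(p(k),\hat p)\ge1/2\quad\text{whenever}\quad k\le\kappa^{-1}e^{-C(\log\log m)^2}.
\]
\end{enumerate}
\end{theorem}

The initial value in (iii) depends on the data. For the true parameter and for the sample mean, the lower bound that we obtain concerns the asymptotic rate, through Proposition~\ref{prop:local}. Before proving the theorem we evaluate $\kappa$. Below, $o(1)$ tends to zero in probability.

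\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{ass:main} holds.
\begin{enumerate}
\item[(a)] If $r:=n/\gcd(n,m)\le L/t^3$, then $1-\rho=m^{-(1+o(1))\sigma/(2r)}$.
\item[(b)] If $\gamma$ tends to a fraction $r/s$ in lowest terms, then
\[
1-\rho=\big(|\gamma-r/s|+m^{-\sigma/(2r)}\big)m^{o(1)}.
\]
\item[(c)] If $n=\lfloor\gamma_0m\rfloor$, where $\gamma_0$ is irrational and not a Liouville number, then $\kappa\ge L^{-a}$ and w.h.p.\ $1-\rho\ge L^{-a}$, for some $a=a(\sigma,\gamma_0)$.
\item[(d)] All but $O(m/L)$ integers $n\in[m/A,Am]$ satisfy $\kappa\ge L^{-2}$. For these, w.h.p.\ $1-\rho\ge L^{-C}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Write $\gamma=r/s$. A pair $(r',s')$ that is not a multiple of $(r,s)$ has $|r'-\gamma s'|\ge1/s>m^{-\sigma/(2r)}$. Hence $\kappa=m^{-\sigma/(2r)}$, and $\log(1/\kappa)\ge\sigma t^3/2$ dominates the error terms in Theorem~\ref{thm:main}(i).

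(b) Fix $R$. In \eqref{eqn:kappa}, pairs with $r'\ge R$ contribute at least $m^{-\sigma/(2R)}$. Multiples of $(r,s)$ contribute at least as much as $(r,s)$. The other pairs eventually contribute at least a positive constant. Now let $R\to\infty$.

For (c) and (d), pairs with $r\ge L$ contribute at least $e^{-\sigma/2}$. So only pairs with $r<L$ and $|r-\gamma s|<1$ matter, and these have $s\le A(L+1)$ and $r\le As+1$. In (c) there are $\eta,a'>0$ with $|r-\gamma s|\ge\eta s^{-a'}-s/m$ for all pairs. In (d), each pair excludes at most $2mL^{-2}/s+1$ values of $n$, and the sum over pairs is $O(m/L)$. \qed
\end{proof}

\begin{example}
Let $n=m+\lfloor m^a\rfloor$ with $0\le a<1$. By (b), the relaxation time is $m^{\min\{\sigma/2,\,1-a\}+o(1)}$. For $\sigma=10$, a single extra observation reduces it from $m^{5+o(1)}$ at $n=m$ to $m^{1+o(1)}$ at $n=m+1$. For the value $\sigma=0.1$ simulated in \cite{TWYZ25}, the exponent never exceeds $0.05$.
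\end{example}

\section{Scaling potentials}\label{sec:potentials}
From now on Assumption~\ref{ass:main} is in force. A cost has density
\[
f(z)=\frac{\alpha}{\Gamma(1+\alpha)}\exp(-\alpha z-e^{-z}),
\]
and $e^{-\alpha}\le\Gamma(1+\alpha)\le1$ for $\alpha\le1$. Hence $f\le\alpha e^\alpha\le2\alpha$, and $\PP(c_{ij}\le z)\le\alpha e^\alpha(z+1)$ for $z\ge0$. For $0\le z\le L^3$ we obtain
\begin{equation}\label{eqn:cost}
f(z)\ge\alpha/3,\qquad e^{-\alpha(z+2)}\le\PP(c_{ij}>z)\le e^{-\alpha(z-1)}.
\end{equation}

Put $m_0=\lceil mt^{-1/3}\rceil=o(m)$. Call $W\subset V$ \emph{large} if it contains at least a third of each side. Call it \emph{regular} if
\begin{enumerate}
\item[(R1)] all row and column sums of $(G_{ij})_{i,j\in W}$ are at most $L^2$, and
\item[(R2)] between any $m_0$ rows and any $m_0$ columns of $W$ there is an edge of cost at most $t$.
\end{enumerate}
Subsets of regular sets are regular. For large $W$, we normalize $g^W$ so that its $m_0$-th smallest value on the rows is $0$.

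\begin{lemma}\label{lem:regular}
W.h.p.\ $V$ is regular and every vertex meets at most $L^4$ edges of cost at most $L^3$.
\end{lemma}
\begin{proof}
The sums in (R1) are gamma variables of bounded shape, so each exceeds $L^2$ with probability at most $Ce^{-L^2/2}$. By \eqref{eqn:cost}, (R2) fails with probability at most $2^{n+m}e^{-\alpha(t-1)m_0^2}\to0$. Each degree is binomial with mean at most $CL^3$, so it exceeds $L^4$ with probability at most $(C/L)^{L^4}$. \qed
\end{proof}

\begin{lemma}\label{lem:potential}
Let $W$ be large.
\begin{enumerate}
\item[(a)] If $W$ is regular, then $|g^W_v|\le4t$ for all but $Cm_0$ vertices $v\in W$.
\item[(b)] If $W$ is deterministic, then w.h.p.\ $\|g^W\|_\infty\le C_1L^2$, and $|g^W_v|\le C_1t^2$ for all but $C_1mL^{-4}$ vertices $v\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=g^W$. Let $\nu_{\rm r}$ and $\nu_{\rm c}$ be the uniform probability measures on the rows and on the columns of $W$. Since $P^W_{ij}\le1$,
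\begin{equation}\label{eqn:feasible}
g_j-g_i\le c_{ij}.
\end{equation}
Assume $W$ is regular. By (R1), a row with $g_i\ge u+3t$ sends mass at most $L^2e^{-3t}=1/L$ to the columns with $g_j<u$. So at least half of its mass goes to the other columns. The same reasoning applies to the mass received by a low column. Therefore
\begin{equation}\label{eqn:mass}
\nu_{\rm r}(g\ge u+3t)\le2\nu_{\rm c}(g\ge u),\qquad
\nu_{\rm c}(g\le u-3t)\le2\nu_{\rm r}(g\le u),
\end{equation}
and likewise with strict inequalities inside the parentheses.

(a) Fewer than $m_0$ rows have $g_i<0$, and at least $m_0$ have $g_i\le0$. By (R2) and \eqref{eqn:feasible}, fewer than $m_0$ columns have $g_j>t$. The other two tails are bounded by \eqref{eqn:mass}.

(b) We claim that, for a suitable $C_0$, w.h.p.\ the following holds. If a nonempty set $X$ is a fraction $\xi\le1/8$ of one side of $W$, then edges of cost at most $C_0\log(1/\xi)$ join it to more than a fraction $4\xi$ of the other side.

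To see this, fix $a=|X|$. There are at most $\xi^{-Ca}$ choices of $X$ and of a set forming at most a fraction $4\xi$ of the other side. By \eqref{eqn:cost}, the latter set contains all the neighbours of $X$ with probability at most $\xi^{C_0a/C}$. For large $C_0$, the failure probability on a side of size $N$ is thus at most $\sum_{1\le a\le N/8}(a/N)^a\to0$.

Now suppose $\nu_{\rm c}(g\ge u)\ge\xi$. By the claim, \eqref{eqn:feasible} and \eqref{eqn:mass}, lowering the level by $C_0\log(1/\xi)+3t$ at least doubles this fraction, as long as it is at most $1/8$. Once it exceeds $1/8$, the level is at most $4t$ by (a). Hence
\[
u\le4t+\big(C_0\log(1/\xi)+3t\big)\log_2(1/\xi).
\]
The same argument applies if $\nu_{\rm r}(g\le-u)\ge\xi$, and \eqref{eqn:mass} again bounds the other two tails. Take $\xi=1/(n+m)$ and $\xi=L^{-4}$. \qed
\end{proof}

\section{Bottlenecks}\label{sec:traps}
This section proves part (iii) of Theorem~\ref{thm:main} and the upper bound in part (i). Both are trivial, with $C\ge2$, if $\kappa\ge e^{-t^2}$. Otherwise they follow from Proposition~\ref{prop:cut} and the next result.

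\begin{proposition}[Existence of a bottleneck]\label{prop:trap}
If $\kappa<e^{-t^2}$, then w.h.p.\ there is $U\subset V$ with at least one column, $|U|\le L$ and $\cut(U)\le\kappa e^{Ct^2}$.
\end{proposition}
\begin{proof}
Let $(r,s)$ attain the minimum in \eqref{eqn:kappa}. Then $r$ and $s$ are coprime, $|r-\gamma s|\le e^{-t^2}$ and $\sigma L/(2r)\ge t^2$. In particular $r+s\le L$. Put
\[
\mu=r+\gamma s,\qquad \tau=\sigma L/\mu-9\sigma At.
\]
Since $\sigma L/\mu=\sigma L/(2r)+o(1)$, we have $t^2/2\le\tau\le\sigma L$ and $e^{-\tau}\le\kappa L^C$.

Divide $[0,r]$ into $r$ equal intervals, and also into $s$ equal intervals. Let $\pi_{ij}$ be the length of the overlap of the $i$-th interval of the first kind with the $j$-th of the second. The matrix $\pi$ has row sums $1$ and column sums $r/s$. By coprimality the two divisions share no interior endpoint. So the positive entries of $\pi$ form a spanning tree, and they lie in $[1/s,1]$.

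Consider a set $U$ of $r$ rows and $s$ columns, each numbered in increasing order. Call $U$ a \emph{trap} if $c_{ij}+\log\pi_{ij}\in[0,L^{-6}]$ on the tree edges, and every other edge meeting $U$ has cost greater than $\tau$.

\smallskip\noindent\emph{Step 1: there are many traps.} Let $N$ be their number. By \eqref{eqn:cost} and $\mu\ge(r+s)/A$,
\begin{align*}
\E N&\ge\binom nr\binom ms\Big(\frac{\alpha}{3L^6}\Big)^{r+s-1}e^{-\alpha(\tau+2)(rm+sn)}\\
&\ge mL^{-8(r+s)}e^{-\beta\mu\tau}\ge L^{r+s}\to\infty.
\end{align*}
A trap is a connected component of the graph of edges with cost at most $\tau$, so distinct traps are disjoint. For two disjoint sets, the probability that both are traps is the product of the two probabilities times $\PP(c_{ij}>\tau)^{-2rs}=1+o(1)$. By Chebyshev's inequality, $N/\E N\to1$ in probability.

\smallskip\noindent\emph{Step 2: the potential inside a trap is nearly constant.} The linear part of $\Psi_U(g)$ equals $-\sum\pi_{ij}(g_j-g_i)$. On the tree edges put $u_{ij}=g^U_j-g^U_i-c_{ij}-\log\pi_{ij}$. From $\Psi_U(g^U)\le\Psi_U(0)\le r+L^2e^{-\tau}$ we get
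\[
\sum_{\pi_{ij}>0}\pi_{ij}(e^{u_{ij}}-1-u_{ij})\le rL^{-6}+L^2e^{-\tau}\le2L^{-5}.
\]
As $\pi_{ij}\ge1/L$ on the tree, $|u_{ij}|\le3L^{-2}$. Summing along the tree, we may normalize $g^U$ so that $\|g^U\|_\infty\le1$.

\smallskip\noindent\emph{Step 3: most traps stay isolated after scaling the rest.} Call a trap $U$ \emph{good} if $g=g^{V\setminus U}$ satisfies the bounds of Lemma~\ref{lem:potential}(b) and
\begin{equation}\label{eqn:good}
\sum_{vw:\ v\in U,\ w\notin U}e^{|g_w|-c_{vw}}\le e^{2C_1t^2-\tau}.
\end{equation}
Condition on a given $U$ being a trap. The costs inside $V\setminus U$ keep their law, so the bounds on $g$ hold w.h.p. The overshoots $c_{vw}-\tau$ are positive, independent of $g$, and have density at most $3\alpha$.

Put $a_w=|g_w|-2C_1t^2$. Given $g$, the mean of $\min\{1,e^{a_w-(c_{vw}-\tau)}\}$ is at most $3\alpha e^{a_w}$, and also at most $3\alpha(1+|g_w|)$. When the bounds on $g$ hold, the sum of these means over the edges leaving $U$ is at most
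\[
CL\big(e^{-C_1t^2}+L^{-4}L^2\big)\to0.
\]
So w.h.p.\ the sum of the minima is less than $1$, which implies \eqref{eqn:good}. The expected number of traps that are not good is therefore $o(\E N)$. By Step 1 and Markov's inequality, w.h.p.\ a good trap exists.

\smallskip\noindent\emph{Step 4: a good trap has a small cut.} By \eqref{eqn:Psi},
\[
\Psi_V=\Psi_U+\Psi_{V\setminus U}+H+\Lambda.
\]
Here $H(g)$ is the sum of $G_{ij}e^{g_j-g_i}$ over the edges leaving $U$, and $\Lambda$ is linear with $|\Lambda(g)|\le2|r-\gamma s|\,\|g\|_\infty$. Let $h^0$ equal $g^U$ on $U$ and $g^{V\setminus U}$ elsewhere. Then $h^0$ minimizes $\Psi_U+\Psi_{V\setminus U}$, whereas $h$ minimizes $\Psi_V$. Hence $(H+\Lambda)(h)\le(H+\Lambda)(h^0)$. By Lemma~\ref{lem:potential}(b), w.h.p.\ $\|h\|_\infty\le C_1L^2$. Steps 2 and 3 now give
\[
\cut(U)=H(h)\le e^{1+2C_1t^2-\tau}+CL^2|r-\gamma s|\le\kappa e^{Ct^2}.
\]
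\qed
\end{proof}

\section{Expansion}\label{sec:expansion}
To exclude narrower bottlenecks we take a union bound over $U$. An edge leaving $U$ can carry little mass because its cost is high, or because its other end has an unusual potential. The set of unusual vertices depends on the edges leaving $U$. The next lemma removes this dependence, up to a set small enough to enumerate. Its proof begins with a standard pruning argument for expanders (see \cite{Kr19}).

\begin{lemma}[Stable core]\label{lem:core}
Suppose $W=V\setminus U$ is large and regular. There is a set $K(U)\subset W$, determined by the costs inside $W$, with $|W\setminus K(U)|\le Cm_0$ and the following property. For some $a\in\R$, all but at most $L^{12}\cut(U)$ vertices $v\in K(U)$ satisfy $|h_v-a|\le5t$.
\end{lemma}
\begin{proof}
Let $Z=\{v\in W:|g^W_v|\le4t\}$. By Lemma~\ref{lem:potential}(a), $|W\setminus Z|\le Cm_0$, and each side of $Z$ has at least $m_1:=\min\{n,m\}/4$ vertices. Consider the graph on $Z$ formed by the edges of cost at most $t$. Its edges have $P^W_{ij}\ge L^{-9}$. For $X\subset Z$, let $N(X)$ be the set of neighbours of $X$ in $Z\setminus X$. We claim that
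\begin{equation}\label{eqn:large.sets}
|N(X)|\ge m_1/2\qquad\text{if }\ 2m_0\le|X|\le|Z|/2+2m_0.
\end{equation}
Let $X'=Z\setminus(X\cup N(X))$. If $|X'|<2m_0$, then $|N(X)|\ge m_1-4m_0$. Otherwise, say $X$ has at least $m_0$ rows; the case of columns is symmetric. By (R2), $X'$ has fewer than $m_0$ columns, hence at least $m_0$ rows. So $X$ also has fewer than $m_0$ columns, and $|N(X)|\ge m_1-2m_0$. This proves \eqref{eqn:large.sets}.

Put $\eta=1/(16(A+1))$, so that $\eta|V|<m_1/2$. Choose, by a fixed rule, a largest $X_0\subset Z$ with $|X_0|\le2m_0$ and $|N(X_0)|\le\eta|X_0|$. Let $K=K(U)=Z\setminus X_0$. Then
\begin{equation}\label{eqn:core}
|N(X)\cap K|\ge\eta|X|\qquad\text{if }\ X\subset K,\ |X|\le|K|/2.
\end{equation}
Indeed, a violation would give $|N(X\cup X_0)|\le\eta|X\cup X_0|$. This contradicts either the maximality of $X_0$ or \eqref{eqn:large.sets}.

Now let $x=h-g^W$ on $W$, so that $P_{ij}=P^W_{ij}e^{x_j-x_i}$ there. By \eqref{eqn:balance}, the margins of $P^W$ and of the restriction of $P$ to $W$ differ by at most $2\cut(U)$ in $\ell^1$. Fix a level $u$. Add the column sums of $P-P^W$ over $\{x>u\}$, and subtract its row sums over this set. The interior edges cancel, and each edge of $W$ leaving the set contributes $|P_{ij}-P^W_{ij}|$. These contributions therefore total at most $2\cut(U)$.

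An edge of our graph with $|x_j-x_i|\ge L^{-2}$ contributes at least $L^{-11}/2$. Let $a$ be a median of $x$ on $K$, and let $M(u)=|\{v\in K:x_v>u\}|$. For $u\ge a$, \eqref{eqn:core} yields
\[
M(u-L^{-2})\ge(1+\eta)M(u)-4L^{11}\cut(U).
\]
If $M(a+1)>8L^{11}\cut(U)/\eta$, then $M$ grows by a factor $1+\eta/2$ in each of $\lfloor L^2\rfloor$ steps. This is impossible since $M\le|V|$. The same argument applies to $-x$. So $|x_v-a|\le1$ for all but $16L^{11}\cut(U)/\eta$ vertices of $K$. Since $|g^W|\le4t$ on $K$, the lemma follows. \qed
\end{proof}

Let $V\setminus U$ be large and regular, and let $Y\subset V$. For $v\in U$, let $n_v$ be the number of edges of the complete bipartite graph from $v$ to $K(U)\setminus Y$. Let $z_v$ be their minimum cost, truncated to the interval $[0,L^2]$.

\begin{lemma}[Cost of isolation]\label{lem:isolation}
W.h.p.\ the following holds for every nonempty $U$ that is connected by edges of cost at most $L^3$ and has a large and regular complement. For every $Y$ with $|Y|\le|U|/L$,
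\[
\sum_{v\in U}\alpha n_vz_v\le L+6t|U|.
\]
\end{lemma}
\begin{proof}
Fix $U$ and $Y$, and put $b=|U|$. Condition on the costs inside $U$ and inside $V\setminus U$. They determine whether $U$ satisfies the hypotheses, and they determine $K(U)$. The $z_v$ are then independent, and $\PP(z_v>z)\le e^{-\alpha n_v(z-1)}$ by \eqref{eqn:cost}. Since $\alpha n_v\le\beta A$, integration over $[0,L^2]$ gives $\E e^{\alpha n_vz_v}\le CL^2$. By Markov's inequality, the asserted bound fails with conditional probability at most $m^{-1}(CL^{-4})^b$.

By Cayley's formula, the expected number of connected sets of size $b$ is at most
\[
\binom{|V|}{b}b^{b-2}(2\alpha L^3)^{b-1}\le m(CL^3)^b.
\]
There are at most $(|V|+1)^{b/L}\le e^{2b}$ choices of $Y$. The total failure probability is at most $\sum_{b\ge1}(C/L)^b\to0$. \qed
\end{proof}

Fix $\epsilon\in(0,1]$ and a constant $B\ge20$. In this section $\tau$ is defined by
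\[
e^{-\tau}=\kappa^{1+\epsilon}L^{-B},
\]
so that $Bt\le\tau\le\sigma L+Bt$. Call an edge \emph{heavy} if $P_{ij}\ge e^{-\tau}$, and let $\partial U$ be the set of heavy edges leaving $U$.

\begin{proposition}[Heavy edges expand]\label{prop:expansion}
If $B=B(\sigma,A)$ is large enough, then w.h.p.\ every vertex meets at most $L^4$ heavy edges, and $|\partial U|\ge L^{-14}|U|$ whenever $|U|\le|V|/2$.
\end{proposition}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:regular} and~\ref{lem:isolation}, and that $\|h\|_\infty\le C_1L^2$. The edges of cost greater than $L^3$ at a vertex carry total mass at most $|V|e^{2C_1L^2-L^3}<e^{-\tau}$. So heavy edges have cost at most $L^3$, which gives the degree bound. Moreover, for all $U$,
\begin{equation}\label{eqn:cut.bound}
\cut(U)\le|\partial U|+2L^4e^{-\tau}|U|.
\end{equation}

Suppose $|U|\le|V|/2$ and $|\partial U|<L^{-14}|U|$. Passing to a component, we may assume that $U$ is connected by heavy edges. Let it have $r$ rows and $s$ columns. By \eqref{eqn:cut.bound}, $\cut(U)\le L^{-13}|U|$. By \eqref{eqn:balance}, $r/n-s/m=o(1)$, so both fractions are at most $1/2+o(1)$. Thus $V\setminus U$ is large and regular.

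Lemma~\ref{lem:core} provides a set $Y$ with $|Y|\le|U|/L$ such that, after a constant is subtracted from $h$, we have $|h|\le5t$ on $K(U)\setminus Y$. The subtraction does not change $P$. Let $\bar h$ be $h$ truncated to $[-\tau,\tau]$. An edge that is not heavy has $c_{ij}>\tau+h_j-h_i$. Since $2\tau\le L^2$, the rows and columns of $U$ that do not meet $\partial U$ satisfy
\begin{equation}\label{eqn:z}
z_i\ge\tau-5t-\bar h_i,\qquad z_j\ge\tau-5t+\bar h_j.
\end{equation}
At the other vertices of $U$ these bounds fail by at most $2\tau$.

We next show that the potentials nearly cancel when \eqref{eqn:z} is summed. By Jensen's inequality and (R1), every row satisfies
\[
\sum_jP_{ij}(h_i-h_j)_+\le\log\Big(1+\sum_jG_{ij}\Big)\le3t.
\]
Also $\bar h_i-\bar h_j\le(h_i-h_j)_+$. Using the margins of $P$,
\[
\gamma\sum_{j\in U}\bar h_j-\sum_{i\in U}\bar h_i
\ge\sum_{i,j\in U}P_{ij}(\bar h_j-\bar h_i)-\tau\cut(U)\ge-3tr-\tau\cut(U).
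\]
Give the rows weight $\mu_v=1$ and the columns weight $\mu_v=\gamma$, and put $\mu=r+\gamma s\ge|U|/A$. Both $\tau\cut(U)$ and $\tau|\partial U|$ are $o(|U|)$. Summing \eqref{eqn:z} therefore gives
\begin{equation}\label{eqn:key}
\sum_{v\in U}\mu_vz_v\ge\mu(\tau-9t).
\end{equation}

We compare \eqref{eqn:key} with Lemma~\ref{lem:isolation} twice. First, $K(U)\setminus Y$ contains at least a third of each side, so $\alpha n_v\ge\beta\mu_v/3$. Hence
\[
\frac{\beta(B-9)}{3A}\,t|U|\le L+6t|U|.
\]
If $B\ge9+21\sigma A$, this forces $|U|\le L$. Then $\partial U$ is empty, and \eqref{eqn:balance} and \eqref{eqn:cut.bound} give
\begin{equation}\label{eqn:first.term}
|r-\gamma s|\le2L^5e^{-\tau}=o(1).
\end{equation}
In particular $r,s\ge1$ and $\mu=(1+o(1))2r$.

Second, since $|U|\le L$, the set $K(U)\setminus Y$ misses only $o(m)$ vertices. So $\alpha n_v=(1-o(1))\beta\mu_v$, and the same comparison gives
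\[
\tau\le(1+\epsilon)\frac{\sigma L}{2r}+C_2t,\qquad C_2=9+12\sigma A.
\]
Together with \eqref{eqn:first.term}, this yields
\[
\kappa^{1+\epsilon}\le2|r-\gamma s|^{1+\epsilon}+2m^{-(1+\epsilon)\sigma/(2r)}\le(4L^5+2L^{C_2})e^{-\tau}.
\]
As $B>\max\{5,C_2\}$, this contradicts the definition of $\tau$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Section~\ref{sec:traps} proves (iii) and the upper bound in (i). For the lower bound we use the discrete Cheeger inequality \cite{Mo89}. If a graph on $V$ has degrees at most $D$, and at least $\iota|U|$ edges leave each set $U$ with $|U|\le|V|/2$, then every $x\in\R^V$ satisfies
\[
\sum_{\text{edges }vw}(x_v-x_w)^2\ge\frac{\iota^2}{2D}\min_{a\in\R}\sum_{v\in V}(x_v-a)^2.
\]
Apply this to the heavy edges, with $\iota=L^{-14}$ and $D=L^4$. By \eqref{eqn:Dirichlet.form},
\[
\gamma(1-\rho)\ge\tfrac12L^{-32}e^{-\tau}=\tfrac12\kappa^{1+\epsilon}L^{-B-32},
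\]
which completes (i).

Finally, w.h.p.\ $\dist(p,\hat p)\le2C_1L^2$ by Lemma~\ref{lem:potential}(b), and $\log(1/(1-\rho))\le CL$ by (i). Part (ii) follows from (i) and Proposition~\ref{prop:global} with $R=2L^3$. \qed
\end{proof}

\end{document}
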